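# Learning Function Classes under a Fixed Distribution: A Characterization, and a Testable Class That Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Probably Approximately Correct (PAC) learning of $[0,1]$-valued functions from exact labels under a fixed probability measure. Benedek and Itai characterized the learnable concept classes in this model by metric entropy, and Duan conjectured a characterization for function classes. We disprove the conjecture and show that a countable class is learnable exactly when a conditional version of its packing number is finite at every scale.

Our main result is that separated subclasses, which account for every failure of learnability for concepts, do not do so for functions. For every $N$ and $\epsilon$ we construct a finite class with two properties. Given any family of pairwise $\epsilon$-separated subclasses, **one** example identifies the subclass containing the target with probability at least $1-\epsilon$. Yet every learner with $N$ examples has worst-case error at least $1/2-\epsilon$. Consequently, there is a countable class on which every Lipschitz functional of the target can be estimated, with a common sample size, while the target itself cannot be learned. The construction uses a tower of covers built from right-angled Coxeter groups. We end with some open questions.

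## 1 Introduction

Under a fixed measure $\mu$, a concept class is PAC learnable if and only if it is totally bounded in $L_1(\mu)$ [4]. An unlearnable concept class therefore always has a simple certificate: many concepts that are far apart and cannot be told apart from a small sample.

Real values change the problem, because a single label can name the target. Duan [10, Section 7] asked for a characterization of learnable function classes under a fixed measure, and conjectured one. We know of no earlier solution.

Several neighbouring questions have been answered. The Glivenko–Cantelli property is sufficient for learning, but it forces total boundedness [19]. Distribution-free learning of functions has been characterized with observation noise [3] and without it [2]. For distribution learning, Lechner and Ben-David [15] rule out dimensions that do not depend on the accuracy. The criteria considered below do depend on it.

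The most natural replacement for total boundedness is *testability*: any subclasses that are far apart can be told apart. Every learnable class is testable. This implication underlies Le Cam's method, including its mixture-against-mixture form, and Fano's method [20, Chapter 2]. In the other direction, tests yield estimators under entropy assumptions [14], and for real-valued parameters [9]. We prove that the converse fails in general, even when every test needs only one example.

### Outline

Section 2 collects three tools. Section 3 defines the model and disproves Duan's conjecture. Section 4 proves a corrected characterization by a short minimax argument. Section 5 contains the main result, Theorem 5.5, its proof, and a consequence for density estimation.

## 2 Brief Overview of Three Tools

Throughout, $\|\cdot\|$ is the $L_1$ norm and $[M]=\{1,\dots,M\}$. A family of sets of functions is *$\epsilon$-separated* if functions from different members are at distance at least $\epsilon$.

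### Concentration of measure

For $k$ a power of two, let $\mathbb H_k$ be the set of functions $[0,1)\to\{0,1\}$ that are constant on each interval $[(i-1)/k,i/k)$. It is a copy of $\{0,1\}^k$ with the normalized Hamming distance. Addition modulo 2, written $\oplus$, acts on it by isometries. Put $\mathbb H=\bigcup_k\mathbb H_k$. The *density* of $B\subseteq\mathbb H_k$ is $|B|/2^k$.

**Lemma 2.1.** *In an $\epsilon$-separated family of subsets of $\mathbb H_k$, the members other than a largest one have total density at most $2e^{-\epsilon^2k/2}$.*

*Proof.* By the bounded differences inequality [16], a 1-Lipschitz function on $\mathbb H_k$ exceeds its mean by $\epsilon/2$ or more on a set of density at most $e^{-\epsilon^2k/2}$. The same holds below the mean. Applied to the distance from a set, this shows that the smaller of two $\epsilon$-separated sets has density at most $e^{-\epsilon^2k/2}$.

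Let the members have densities $p_1\ge p_2\ge\cdots$. Comparing the unions of the odd and even members gives $p_2+p_4+\cdots\le e^{-\epsilon^2k/2}$. Finally, $p_3+p_5+\cdots\le p_2+p_4+\cdots$. ∎

### Sunflowers

Sets $T_1,\dots,T_p$, possibly with repetitions, form a *sunflower* with *kernel* $K$ if all pairwise intersections equal $K$. The disjoint sets $T_i\setminus K$ are its *petals*. By the Erdős–Rado lemma [11], every sequence of $N$-element sets that is long enough in terms of $N$ and $p$ contains a sunflower of length $p$.

A family of sets is *$t$-intersecting* if any two members share at least $t$ elements.

**Lemma 2.2.** *For each $N$ there is an integer $a=a(N)$ such that the following hold for $1\le t\le N$, over any ground set.*

1. *There are no $N$-element sets $T_i,T_i'$ $(1\le i\le a)$ with $|T_i\cap T_i'|<t$ for all $i$ and $|T_i\cap T_j'|\ge t$ for all $i<j$.*
2. *If $J$ is a $(t-1)$-intersecting family of $N$-element sets, then $\{T\in J:x\in T\}$ is $t$-intersecting for all but at most $a$ points $x$.*

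These are standard facts of extremal set theory. We include proofs since any finite bound will do.

*Proof.* (1) If $a$ is large, some $N+2$ of the sets $T_j'$ form a sunflower with kernel $K$. Let $i$ be the first of their indices. The set $T_i$ misses the petal of some later member $T_j'$. Then $T_i\cap T_j'\subseteq T_i\cap K\subseteq T_i\cap T_i'$, a contradiction.

(2) For each exceptional $x$, choose $T_x,T_x'\in J$ containing $x$ with $|T_x\cap T_x'|=t-1$. If there are many such $x$, we can keep $N+1$ of them for which both $(T_x)$ and $(T_x')$ are sunflowers, with kernels $K$ and $K'$.

Choose $x$ with $T_x\setminus K$ disjoint from $K'$, and then $y$ with $T_y'\setminus K'$ disjoint from $T_x$. Then $T_x\cap T_y'=K\cap K'$, so $|K\cap K'|\ge t-1$. Hence $T_z\cap T_z'=K\cap K'$ for each of the $N+1$ points $z$. All these points then lie in $K$, which is impossible. ∎

### Right-angled Coxeter groups

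A *right-angled Coxeter group* $W$ is presented by finitely many generators $s$, the relations $s^2=1$, and relations $ss'=s's$ for prescribed pairs. Write $|w|$ for word length.

An edge $\{w,ws\}$ of the Cayley graph determines the *reflection* $wsw^{-1}$. The edges with a given reflection form a *wall*, and they all carry the same generator. We use the following standard facts; see [8].

- **(W1)** Deleting a wall leaves two components, called *half-spaces*. A geodesic crosses each wall at most once, so exactly $|w^{-1}w'|$ walls separate $w$ from $w'$. A product of distinct commuting generators is a geodesic word.
- **(W2)** If two walls carry generators that do not commute, then one of the four intersections of their half-spaces is empty.
- **(W3)** $W$ is residually finite: every finite subset of $W$ injects into some finite quotient.

## 3 PAC Learning under a Fixed Distribution

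Fix a probability space $(X,\mu)$ and a countable class $\mathcal F$ of measurable functions $X\to[0,1]$. An *example* for $f$ is a pair $(x,f(x))$ with $x\sim\mu$, and a *sample* is a sequence of independent examples.

**Definition 3.1.** A *learner* with $m$ examples assigns to each sample $S$ of size $m$ a function $h_S:X\to[0,1]$, with $h_S(x)$ jointly measurable. Its *risk* at $f$ is $\mathbb E\|h_S-f\|$. The class $\mathcal F$ is *learnable under $\mu$* if for every $\epsilon>0$ some learner has risk at most $\epsilon$ at every $f\in\mathcal F$.

By Markov's inequality, this agrees with the usual definition by accuracy and confidence. Requiring $h_S\in\mathcal F$ changes nothing, since $h_S$ can be replaced by a nearly closest member of $\mathcal F$. Randomization does not help, since averaging the hypothesis over the learner's coins does not increase the risk.

The *version space* of a sample is the set of functions in $\mathcal F$ consistent with it. Duan [10] conjectured that learnability to accuracy $\epsilon$ is equivalent to the following condition.

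> **(D)** There are $M$, $N$ and $\gamma>0$ such that for every $f\in\mathcal F$, with probability at least $\gamma$, the version space of $N$ examples for $f$ is covered by $M$ open balls of radius $\epsilon$.

The following example adapts the class used in [7] to separate good consistent learners from bad ones.

**Proposition 3.2.** *There is a countable class, learnable under Lebesgue measure on $[0,1)$, for which (D) fails at $\epsilon=1/16$.*

*Proof.* Let $A$ range over finite unions of dyadic intervals, including $\emptyset$. Choose distinct numbers $b(A)\in[1/2,1]$ and put $f_A=b(A)\chi_A$. A nonzero label identifies the target. If all $m$ labels are zero, output $0$. The risk is at most $\mu(A)(1-\mu(A))^m\le1/m$.

Now take any sample for the target $0$. Choose a finite union $A_0$ of dyadic intervals that misses the sample and has measure at least $1/2$. Let $A_j$ consist of the points of $A_0$ whose $j$th binary digit is 1. All the $f_{A_j}$ lie in the version space, and for large $j$ they are pairwise at distance at least $1/8$. ∎

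## 4 The Conditional Packing Number

Condition (D) fails because it asks us to cover the whole version space. The correct condition only asks for a fraction of its weight, but asks this for every choice of weights.

**Definition 4.1.** Let $p$ be a finitely supported probability measure on $\mathcal F$. Draw $f\sim p$, draw $N$ examples for $f$, and draw $f'$ from $p$ conditioned on their version space. Put
$$\rho_N(\epsilon,p)=\Pr(\|f-f'\|<\epsilon),\qquad \operatorname{pack}_N(\mathcal F,\epsilon)=\sup_p\frac1{\rho_N(\epsilon,p)}.$$

By the Motzkin–Straus theorem [17], $\operatorname{pack}_0(\mathcal F,\epsilon)$ is the ordinary packing number: the supremum of the sizes of finite subsets of $\mathcal F$ with pairwise distances at least $\epsilon$.

**Theorem 4.2.** *A countable class $\mathcal F$ is learnable under $\mu$ if and only if for every $\epsilon>0$ there is an $N$ with $\operatorname{pack}_N(\mathcal F,\epsilon)<\infty$.*

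The proof uses the classical minimax and compactness arguments of decision theory.

*Proof.* Suppose a learner with $N$ examples has risk at most $\epsilon/4$. In Definition 4.1, the pairs $(f,S)$ and $(f',S)$ have the same law. Hence $\mathbb E\|f-f'\|\le\epsilon/2$, and $\rho_N(\epsilon,p)\ge1/2$.

Conversely, suppose $\rho_N(\epsilon,p)\ge\gamma>0$ for all $p$. Let $\mathcal G\subseteq\mathcal F$ be finite. There are finitely many rules that map version spaces in $\mathcal G$ to members of $\mathcal G$. By von Neumann's minimax theorem, some mixture of them outputs a function within $\epsilon$ of the target with probability at least $\gamma$, for every target in $\mathcal G$.

Run this rule on $r$ independent samples, where $(1-\gamma)^r\le\epsilon$. Among the outputs, choose one with least empirical $L_1$ error on $s$ further examples, where $2re^{-2s\epsilon^2}\le\epsilon$. By Hoeffding's inequality, the result is within $3\epsilon$ of the target with probability at least $1-2\epsilon$. Thus $\mathcal G$ has a learner of risk at most $5\epsilon$ with $m=rN+s$ examples, and $m$ does not depend on $\mathcal G$.

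Write $\mathcal F=\{f_1,f_2,\dots\}$, let $P_j$ be the law of $m$ examples for $f_j$, and put $P=\sum_j2^{-j}P_j$. The learners with risk at most $5\epsilon$ at $f_1,\dots,f_n$ form a nonempty, closed, bounded, convex subset of $L_2(P\otimes\mu)$. These sets decrease with $n$ and are weakly compact, so they have a common point. ∎

For a concept class, $N$ points split $\mathcal F$ into at most $2^N$ version spaces $U$. Let $m_U\le p(U)^2$ be the $p\otimes p$-mass of the pairs in $U$ at distance less than $\epsilon$. Then
$$\rho_N=\mathbb E\sum_{p(U)>0} \frac{m_U}{p(U)}\le\mathbb E\sum_U\sqrt{m_U}\le\sqrt{2^N\rho_0}.$$
So $\operatorname{pack}_0\le2^N\operatorname{pack}_N^2$, and Theorem 4.2 reduces to the theorem of Benedek and Itai.

## 5 A Testable Function Class That Cannot Be Learned

Theorem 4.2 certifies unlearnability by random pairs $f,f'$ that are usually far apart and agree on the sample. The function $f$ from one pair may, however, be close to the function $f'$ from another. This section shows that such pairs cannot always be replaced by separated subclasses.

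### 5.1 Testing in the context of concept classes

**Definition 5.1.** A *test with error $\delta$* for disjoint subclasses $(\mathcal A_i)$ of $\mathcal F$ is a measurable function of the sample that returns $i$ with probability at least $1-\delta$ whenever the target lies in $\mathcal A_i$.

The class $\mathcal F$ is *testable* if for all $\epsilon,\delta>0$ there is an $m$ such that every $\epsilon$-separated family of subclasses has a test with $m$ examples and error $\delta$.

**Proposition 5.2.** *Every learnable class is testable. Every testable concept class is learnable.*

*Proof.* Given a learner of risk at most $\epsilon\delta/2$, return the subclass that has a member at distance less than $\epsilon/2$ from its hypothesis.

Conversely, suppose $n$ concepts can be identified with error $1/2$ from $m$ examples. For fixed sample points, the test is correct on at most $2^m$ of them, so $n\le2^{m+1}$. A testable concept class therefore has finite packing numbers, and Theorem 4.2 applies. ∎

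### 5.2 Systems and tangles

Fix $N\ge1$ and a power of two $M>N$. Split $[0,1)$ into equal intervals $I_1,\dots,I_M$. Let $\mathcal T$ be the family of $N$-element subsets of $[M]$, and let $\mathcal T_x=\{T\in\mathcal T:x\in T\}$. Let $e_T\in\mathbb H$ be the indicator of $\bigcup_{x\notin T}I_x$.

**Definition 5.3.** A *system* consists of a nonempty finite set $\Theta$, an involution $\theta\mapsto\theta\cdot T$ for each $T\in\mathcal T$, a subset $\Theta^*\subseteq\Theta$, and a map $g:\Theta\to\mathbb H$. It has *defect* at most $\eta$ if
$$|\Theta^*|\ge(1-\eta)|\Theta|\qquad\text{and}\qquad\|g(\theta)\oplus g(\theta\cdot T)\oplus e_T\|\le\eta\quad\text{for all }\theta,T.$$

We call the involutions *moves*. For $J\subseteq\mathcal T$, write $\theta\sim_J\theta'$ if $\theta'$ can be reached from $\theta$ by moves in $J$. The *$x$-cell* of $\theta$ is its class under $\sim_{\mathcal T_x}$.

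Our functions will be small perturbations of $g(\theta)$, for $\theta\in\Theta^*$, whose values on $I_x$ encode the $x$-cell of $\theta$. Any $N$ examples fall in the intervals indexed by some $T$. The move $T$ preserves the cells they reveal and flips almost all other values, which prevents learning. Testing can be obstructed only by the following configuration.

**Definition 5.4.** Let $J\subseteq\mathcal T$, $b\ge0$ and $\epsilon>0$. A *$(J,b,\epsilon)$-tangle* is a nonempty coloured set $V\subseteq\Theta^*$ such that:

1. points $\theta,\theta'\in V$ of different colours satisfy $\|g(\theta)-g(\theta')\|\ge\epsilon$;
2. for each $\theta\in V$ there are more than $b$ indices $x$ for which some $\theta'\in V$ of another colour satisfies $\theta\sim_{J\cap\mathcal T_x}\theta'$.

### 5.3 Main Result

**Theorem 5.5.** *Let $N\ge1$ and $0<\epsilon<1/2$. There is a finite class $\mathcal F_{N,\epsilon}$ of step functions $[0,1)\to[0,1]$ such that, under Lebesgue measure:*

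1. *every $\epsilon$-separated family of subclasses has a test with one example and error $\epsilon$;*
2. *every learner with $N$ examples has risk at least $1/2-\epsilon$ at some member of the class.*

*Moreover, there is a countable class of step functions that is testable but not learnable under Lebesgue measure.*

The constant $1/2$ is optimal, since the constant hypothesis $1/2$ achieves it with no examples.

We remove tangles in stages. Each stage enlarges the system so that any tangle in the new system yields one in the old system with a more restricted family of moves. The essential point is that the total loss in $b$ does not depend on $M$.

**Lemma 5.6.** *Let $W$ be a right-angled Coxeter group, let $\zeta,\alpha>0$, and let $D\ge1$. For every sufficiently large power of two $k$, there are an integer $R\ge k$, a nonempty finite set $Q$ with a right $W$-action, a subset $Q^*$ with $|Q^*|\ge(1-\zeta)|Q|$, and a map $\xi:Q\to\mathbb H_k$ such that:*

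1. *$\|\xi(qw)-\xi(q)\|\le\zeta|w|$ for all $q\in Q$ and $w\in W$;*
2. *if $q\in Q^*$ and $1=w_0,\dots,w_R$ satisfy $|w_{j-1}^{-1}w_j|\le D$ and $|w_R|\ge R/2$, then $\{\xi(qw_j):0\le j\le R\}$ has density greater than $e^{-\alpha k}$.*

**Lemma 5.7.** *Let $1\le t\le N$ and $\eta>0$, and let $a=a(N)$ be as in Lemma 2.2. For every system $\Theta$ of defect at most $\eta_0$, there is a system $\Theta'$ of defect at most $\eta_0+\eta$ with the following property.*

*Suppose that $J$ is $(t-1)$-intersecting, $b\ge0$, $\epsilon\ge\eta$, and $\Theta'$ has a $(J,\,b+a+N,\,\epsilon+\eta)$-tangle. Then $\Theta$ has a $(J',b,\epsilon)$-tangle, where either*

- *$J'$ is a $t$-intersecting subfamily of $J$, or*
- *$J'=J[T]:=\{T'\in J:|T\cap T'|\ge t\}$ for some $T\in J$, and $J'\ne J$.*

**Lemma 5.8.** *There is a number $b(N)$ such that, for every power of two $M>N$ and every $\eta>0$, some system of defect at most $\eta$ has no $(\mathcal T,b(N),\eta)$-tangle.*

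Several ingredients have precedents. Brukhim, Carmon, Dinur, Moran and Yehudayoff [6] brought the complexes of Januszkiewicz and Świątkowski [13] into learning theory. Retractions are used to build such complexes in [13], and Osajda [18] iterates finite quotients of right-angled Coxeter groups. Our map $\xi$ is related to the wall metrics on covers in [1]. Combining concentration with locally tree-like structure is familiar from [5] and [12]. Hiding a name in the low-order digits of a label is the device used in [3] and [10].

### 5.4 Proofs

*Proof of Lemma 5.6.* Fix a power of two $\ell\ge1/\zeta$. Split the $k$ coordinates into blocks of length $\ell$, and let $E\subseteq\mathbb H_k$ consist of the vectors with at most one 1 in each block. Every element of $E$ has norm at most $\zeta$.

On each block, adding independent uniform elements of $E$ gives a lazy random walk on $\{0,1\}^\ell$, which converges to the uniform distribution. Different blocks are independent. So there is an $m$, not depending on $k$, such that a sum of $m$ independent uniform elements of $E$ has all point masses at most $2^{-k}e^{\alpha k/2}$.

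Let $C$ be the number of elements of $W$ of length at most $D$. Take $k$, and then $R\ge\max(k,4m)$, so large that
$$C\exp\Big(-\frac{\alpha k}{8(m+D)}\Big)\le\frac12,\qquad 2^{2^k-R}\le\zeta.$$
By (W3), choose a finite quotient $w\mapsto\bar w$ of $W$, with image $\bar W$, that is injective on elements of length at most $2DR$. Put
$$Q=\bar W\times\mathbb H_k\times E^{\bar W},\qquad(z,y,\beta)s=\big(z\bar s,\ y\oplus\beta(z\bar sz^{-1}),\ \beta\big),\qquad\xi(z,y,\beta)=y.$$

Applying $s$ twice adds the same increment twice. If $s$ and $s'$ commute, applying them in either order adds the same two increments. So this is an action of $W$, and (1) holds.

Let $S(w)$ be the set of reflections whose walls separate $1$ from $w$. Following a geodesic word, we find for $q=(z,y,\beta)$ that
$$\xi(qw)=y\oplus\bigoplus_{r\in S(w)}\beta_r,\qquad\text{where }\beta_r=\beta(z\bar rz^{-1}).$$

Fix a sequence $(w_j)$ as in (2) and a set $B$ of density at most $e^{-\alpha k}$. Choose $q$ uniformly. The reflections in $\bigcup_jS(w_j)$ have length at most $2DR$. So, given $z$ and $y$, their variables $\beta_r$ are independent and uniform in $E$.

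Start with $U=\emptyset$ and scan $j=1,\dots,R$. If $|S(w_j)\setminus U|\ge m$, *select* $j$ and add $S(w_j)$ to $U$. After index $j$ has been treated, $|S(w_j)\setminus U|<m$. Consecutive sets $S(w_j)$ differ in at most $D$ elements, so each selection adds fewer than $m+D$ elements. At the end, $|U|>R/2-m\ge R/4$. Hence at least $R/(4(m+D))$ indices are selected.

For each selected $j$, the value $\xi(qw_j)$ involves $m$ variables that occur at no earlier selected index. Given the earlier selected values, it therefore lies in $B$ with probability at most $e^{-\alpha k/2}$. Thus
$$\Pr\big(\xi(qw_j)\in B\text{ for all }j\big)\le\exp\Big(-\frac{\alpha kR}{8(m+D)}\Big).$$
There are at most $C^R$ sequences and at most $2^{2^k}$ sets $B$. So (2) fails for at most a fraction $2^{2^k-R}\le\zeta$ of the points $q$. Let $Q^*$ consist of the others. ∎

*Proof of Lemma 5.7.*

**Step 1: coordinates.** Let $c_T(\theta)$ be the class of $\theta$ under $\sim_{\mathcal T\setminus\{T\}}$. Only the move $T$ can change $c_T$. Put
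$$\Delta(\theta,\theta')=\{T:c_T(\theta)\ne c_T(\theta')\}.$$
If $\theta\sim_K\theta'$, then $\Delta(\theta,\theta')\subseteq K$. We claim that we may also assume
$$\theta\sim_{\mathcal T}\theta'\quad\Longrightarrow\quad\theta\sim_{\Delta(\theta,\theta')}\theta'.\tag{1}$$

In $\prod_{K\subseteq\mathcal T}\operatorname{Sym}(\Theta)$, let $\gamma_T$ be the element whose $K$th coordinate is the move $T$ if $T\in K$, and the identity otherwise. Let $\Gamma_K=\langle\gamma_T:T\in K\rangle$ and $\Gamma=\Gamma_{\mathcal T}$. The endomorphism $(u_K)_K\mapsto(u_{K\setminus\{T\}})_K$ kills $\gamma_T$ and fixes the other generators. Composing these endomorphisms over $T\notin K$ shows that an element of $\Gamma$ lying in $\Gamma_{\mathcal T\setminus\{T\}}$ for every $T\notin K$ lies in $\Gamma_K$.

Replace $\Theta$ by $\Theta\times\Gamma$, with moves $(\theta,u)\cdot T=(\theta\cdot T,u\gamma_T)$, and pull back $g$ and $\Theta^*$. These moves generate a free action of $\Gamma$, so (1) holds. The defect is unchanged. A tangle in the new system projects to a tangle with the same parameters, because points with the same value of $g$ have the same colour. This proves the claim.

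**Step 2: the new system.** Let $W$ have a generator $s_{T,c}$, said to be of *type* $T$, for each $T$ and each value $c$ of $c_T$. Generators of types $T$ and $T'$ commute exactly when $|T\cap T'|\ge t$. In particular, generators of the same type commute. Put
$$n=|\Theta|,\quad d=2|\mathcal T|,\quad\zeta=\frac{\eta}{2dn},\quad\alpha=\eta^2,\quad D=dn+2d.$$

Apply Lemma 5.6 with $k\ge4d$ so large that $g(\Theta)\subseteq\mathbb H_k$ and $2n\le e^{\eta^2k}$. Define $\Theta'=\Theta\times Q$ and $\Theta'^*=\Theta^*\times Q^*$, with
$$(\theta,q)\cdot T=\big(\theta\cdot T,\ q\,s_{T,c_T(\theta)}\,s_{T,c_T(\theta\cdot T)}\big),\qquad g'(\theta,q)=g(\theta)\oplus\xi(q).$$
These moves are involutions. Since $2\zeta\le\eta$, the defect is at most $\eta_0+\eta$.

Suppose $K$ is $t$-intersecting and $(\theta,q)\sim_K(\theta',q')$. All generators encountered along a connecting sequence of moves commute, and those of each type telescope. Hence
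$$q'=q\,\sigma(\theta,\theta'),\qquad\sigma(\theta,\theta')=\prod_{T\in\Delta(\theta,\theta')}s_{T,c_T(\theta)}\,s_{T,c_T(\theta')}.\tag{2}$$
The element $\sigma(\theta,\theta')$ is a product of at most $d$ distinct commuting generators.

**Step 3: lifting a tangle.** Let $V$ be a $(J,b+a+N,\epsilon+\eta)$-tangle in $\Theta'$. Assume, for a contradiction, that $\Theta$ has no tangle of either required kind. By Lemma 2.2(2), there is a set $Z$ with $|Z|\le a$ such that $J\cap\mathcal T_x$ is $t$-intersecting for all $x\notin Z$.

Fix a point $(\theta_0,q_0)\in V$. Form a graph on
$$\tilde V=\{(\theta,w)\in\Theta\times W:(\theta,q_0w)\in V\},$$
with colours inherited from $V$. For $x\notin Z$, join two vertices $(\theta,w)$ and $(\theta',w')$ by an edge *labelled* $x$ if they have different colours, $\theta\sim_{J\cap\mathcal T_x}\theta'$, and $w'=w\sigma(\theta,\theta')$. We say that this edge *uses* the members of $\Delta(\theta,\theta')$, all of which lie in $J\cap\mathcal T_x$.

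By (2), every vertex meets edges with more than $b+N$ different labels.

**Claim.** *Let $v\in\tilde V$, $J'\subseteq J$, and $L\subseteq[M]$ with $|L|\le N$. Suppose that every path of at most $n$ edges from $v$, with labels outside $L$, uses only members of $J'$. Then $\Theta$ has a $(J',b,\epsilon)$-tangle.*

To prove the claim, let $V_r$ be the set of vertices reachable from $v$ by at most $r$ edges with labels outside $L$. Let $\pi$ be the projection to $\Theta$. The sets $\pi(V_r)\subseteq\Theta^*$ are nonempty and increasing, so $\pi(V_r)=\pi(V_{r+1})$ for some $r<n$.

On $V_n$, any two values $\xi(q_0w)$ are at distance at most $2dn\zeta=\eta$. So vertices of $V_n$ with different colours have $g$-values at distance at least $\epsilon$. In particular, the colouring descends to $\pi(V_{r+1})$ and satisfies the first condition of a tangle.

Each point of $\pi(V_{r+1})$ has a preimage in $V_r$. That preimage meets edges with more than $b$ labels $x\notin L$. Each of these edges ends in $V_{r+1}$ and uses only members of $J'\cap\mathcal T_x$. By (1), its projected endpoints are related by $\sim_{J'\cap\mathcal T_x}$. This is the second condition, and the claim follows.

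**Step 4: a path that escapes.** Call $T\in J$ *central* if $J[T]=J$. The central members form a $t$-intersecting family. By our assumption and the claim with $L=\emptyset$, some edge uses a non-central member $T_1$.

By (W1), the $W$-coordinates of the endpoints $v_0,v_1$ of this edge are separated by a wall of type $T_1$. Let $H_1$ be the half-space of this wall containing $v_1$. Here and below, a vertex lies in a half-space if its $W$-coordinate does.

Suppose we have a non-central $T_j$, a half-space $H_j$ whose wall has type $T_j$, and a vertex $v_j\in H_j$. Apply the claim with $v=v_j$, $L=T_j$ and $J'=J[T_j]$. By our assumption, there is a path of at most $n$ edges from $v_j$, with labels outside $T_j$, whose last edge uses some $T_{j+1}$ with $|T_j\cap T_{j+1}|<t$. In particular, $T_{j+1}$ is non-central.

An edge whose label is outside $T_j$ cannot use $T_j$. So the whole path stays in $H_j$. The endpoints of its last edge are separated by a wall of type $T_{j+1}$, and therefore both sides of that wall meet $H_j$. Generators of types $T_j$ and $T_{j+1}$ do not commute. By (W2), one side $H_{j+1}$ of the new wall is contained in $H_j$, and the containment is proper. Let $v_{j+1}$ be the endpoint in $H_{j+1}$.

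We obtain $H_1\supsetneq H_2\supsetneq\cdots$, with $v_0\notin H_1$ and $v_j\in H_j$. By (W1), the $W$-coordinates $w_j$ of the vertices $v_j$ satisfy
$$|w_{j-1}^{-1}w_j|\le dn,\qquad|w_0^{-1}w_j|\ge j.\tag{3}$$

**Step 5: the contradiction.** The images under $g'$ of the colour classes of $V$ are $2\eta$-separated. Discard a colour with largest image, and let $Y$ be the union of the other images. By Lemma 2.1, $Y$ has density at most $2e^{-2\eta^2k}$. So
$$B=\{y\oplus g(\theta):y\in Y,\ \theta\in\Theta\}$$
has density at most $2ne^{-2\eta^2k}\le e^{-\alpha k}$.

Every vertex has a neighbour of another colour. Replace each $v_j$ that has the discarded colour by such a neighbour, and call the resulting $W$-coordinates $w_j'$. Then $\xi(q_0w_j')\in B$ for all $j$, and $q_0w_0'\in Q^*$.

By (3), consecutive elements $w_j'$ are at distance at most $D$, and $|w_0'^{-1}w_R'|\ge R-2d\ge R/2$. This contradicts Lemma 5.6(2) for $q=q_0w_0'$ and the sequence $w_0'^{-1}w_j'$. ∎

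*Proof of Lemma 5.8.* Start from the system
$$\Theta=\Theta^*=\mathbb H_M,\qquad g(\theta)=\theta,\qquad\theta\cdot T=\theta\oplus e_T,$$
which has defect 0. Put $\eta'=\eta/(Na+1)$. Apply Lemma 5.7 with parameter $\eta'$, first $a$ times with $t=N$, then $a$ times with $t=N-1$, and so on down to $t=1$. The final system has defect at most $\eta$. Set
$$b(N)=N+Na(a+N).$$

Suppose the final system has a $(\mathcal T,b(N),\eta)$-tangle. We follow it back through the construction, starting from the 0-intersecting family $\mathcal T$.

Suppose we enter the $a$ stages with parameter $t$ holding a $(t-1)$-intersecting family $J_0$. They produce families $J_0\supseteq J_1\supseteq\dots\supseteq J_a$. We claim that $J_a$ is $t$-intersecting. Otherwise none of the $J_i$ is, so for each $i\ge1$ we have $J_i=J_{i-1}[T_i]\ne J_{i-1}$ for some $T_i$. Choose $T_i'\in J_{i-1}\setminus J_i$. Then $|T_i\cap T_i'|<t$. For $j>i$ we have $T_j'\in J_i$, so $|T_i\cap T_j'|\ge t$. This contradicts Lemma 2.2(1).

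We therefore reach a $(J,N,\eta')$-tangle in the initial system, with $J$ an $N$-intersecting family. Such a family has at most one member, so $J\cap\mathcal T_x$ is nonempty for at most $N$ indices $x$. This contradicts the second condition of a tangle. ∎

We can now prove the main theorem.

*Proof of Theorem 5.5.* Choose a power of two $M\ge b(N)/\epsilon$, and note that $N/M\le\epsilon$. Put $\eta=\epsilon/(NM+5)$, and take the system from Lemma 5.8.

Assign distinct *tags* $\tau(x,C)\in(0,\eta)$ to all pairs consisting of an index $x$ and an $x$-cell $C$. Writing $C_x(\theta)$ for the $x$-cell of $\theta$, define
$$f_\theta(\omega)=\big|g(\theta)(\omega)-\tau(x,C_x(\theta))\big|\qquad(\omega\in I_x).$$
Let $\mathcal F_{N,\epsilon}=\{f_\theta:\theta\in\Theta^*\}$. Then $|f_\theta-g(\theta)|<\eta$ everywhere. A label $y$ reveals the tag $\min(y,1-y)$, and hence the cell.

**Testing.** Let $(\mathcal A_i)$ be $\epsilon$-separated. Give $\theta\in\Theta^*$ colour $i$ if $f_\theta\in\mathcal A_i$, and let $V$ be the set of coloured points. Points of different colours have $g$-values at distance at least $\epsilon-2\eta\ge\eta$.

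No subset of $V$ is a $(\mathcal T,b(N),\eta)$-tangle. We can therefore remove the points of $V$ one at a time, so that when $\theta$ is removed, at most $b(N)$ indices $x$ have a remaining point of another colour in $C_x(\theta)$.

Given an example in $I_x$, read off the $x$-cell and return the colour of the last point of $V$ to be removed from that cell. For the target $f_\theta$, this answer is wrong for at most $b(N)$ indices $x$. The error is at most $b(N)/M\le\epsilon$.

**Learning.** Draw $\theta$ uniformly from $\Theta$, and independently draw uniform points $\omega_1,\dots,\omega_N$. Let $T$ be the first member of $\mathcal T$, in a fixed order, that contains the indices of their intervals. Put $\theta'=\theta\cdot T$. Then $\theta'$ is also uniform and independent of the points.

Let $\mathcal E$ be the event that $\theta,\theta'\in\Theta^*$ and that $g(\theta)$ and $g(\theta')$ agree at every $\omega_i$. On $\bigcup_{x\in T}I_x$, these two functions differ on a set of measure at most $\eta$. Given $\theta$ and the intervals containing the points, each $\omega_i$ falls in that set with probability at most $M\eta$. Hence
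$$\Pr(\mathcal E)\ge1-(NM+2)\eta.$$

The points $\theta$ and $\theta'$ have the same $x$-cell for every $x\in T$. So on $\mathcal E$, the functions $f_\theta$ and $f_{\theta'}$ belong to the class and give the same sample. On the other hand, $\|f_\theta-f_{\theta'}\|\ge1-N/M-3\eta$. If a learner has risk at most $r$ throughout the class, the triangle inequality gives
$$2r\ge\Pr(\mathcal E)\Big(1-\frac NM-3\eta\Big)\ge1-\frac NM-(NM+5)\eta\ge1-2\epsilon.$$

**The countable class.** Let $\mathcal F=\bigcup_{N\ge3}\mathcal F_{N,1/N}$, using disjoint sets of tags for different $N$. By part 2, this class is not learnable.

To test it, fix $\epsilon,\delta>0$ and an $\epsilon$-separated family $(\mathcal A_i)$. The first label reveals $N$. If $1/N\le\min(\epsilon,\delta)$, use the test from part 1 for the subclasses $\mathcal A_i\cap\mathcal F_{N,1/N}$.

Otherwise the target lies in a finite class $\mathcal G$ that depends only on $\epsilon$ and $\delta$. Return the index of any consistent function in $\mathcal G\cap\bigcup_i\mathcal A_i$. A function with the wrong index differs from the target on a set of measure at least $\epsilon$. So $\lceil\epsilon^{-1}\ln(|\mathcal G|/\delta)\rceil$ examples suffice. ∎

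For this countable class, let $\phi:\mathcal F\to[0,1]$ be any 1-Lipschitz functional, such as the distance to a prescribed set of functions. Testing $\{\phi\le j\epsilon\}$ against $\{\phi\ge(j+1)\epsilon\}$ for all $0\le j\le1/\epsilon$ estimates $\phi$ at the target to within $2\epsilon$. The sample size does not depend on $\phi$. Nevertheless, no sample size suffices to estimate the target itself.

The construction also applies to density estimation.

**Corollary 5.9.** *Let $N\ge1$ and $0<\epsilon\le1/20$. There is a finite class of probability distributions such that:*

1. *every family of subclasses that is $\epsilon$-separated in total variation has a test with $\lceil6/\epsilon\rceil$ observations and error $1/10$;*
2. *every estimator with $N$ observations has worst-case expected total variation error at least $1/2-\epsilon$.*

*Proof.* For $\theta\in\Theta^*$, let $P_\theta$ be the law of $(\omega,y)$, where $\omega$ is uniform, $y=f_\theta(\omega)$ with probability $\epsilon/2$, and $y=g(\theta)(\omega)$ otherwise. Then
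$$\|g(\theta)-g(\theta')\|\le d_{TV}(P_\theta,P_{\theta'})\le\|g(\theta)-g(\theta')\|+\epsilon/2.$$
Separation by $\epsilon$ in total variation thus separates the $g$-values by $\epsilon/2\ge\eta$. A tagged observation appears with probability at least $1-e^{-3}$, and we apply the test above to the first one. The error is at most $e^{-3}+\epsilon<1/10$.

For the lower bound, use the same pair $\theta,\theta'$, with the same coins deciding which observations are tagged. On $\mathcal E$ the samples coincide, while $d_{TV}(P_\theta,P_{\theta'})\ge1-N/M-\eta$. The previous calculation applies. ∎

## 6 Open Questions

The classes in Theorem 5.5 are enormous, since each application of Lemma 5.7 costs several exponentials. How small can such a class be? Equivalently, for a finite class $\mathcal F$, how large can the gap between learning and testing be in terms of $|\mathcal F|$?

Corollary 5.9 concerns one fixed scale $\epsilon$. It does not give testability at all scales, because the tags themselves contribute to total variation. Is a class of distributions that is testable at every scale necessarily learnable?

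Finally, the proof of Theorem 4.2 uses countability to dominate all sample laws by one measure. It would be useful to know for which uncountable classes the criterion remains valid once general priors are allowed.

## 7 Conclusion

Under a fixed measure, a countable function class is learnable exactly when, at every scale, its packing number becomes finite after conditioning on enough examples. Covering whole version spaces, as Duan's conjecture requires, is not necessary. Being able to distinguish all separated subclasses is not sufficient, even when one example does so. Reductions to testing separated subclasses, which detect every unlearnable concept class, can therefore miss an unlearnable function class entirely.
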